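# Characterization of the Ensemble of Randomly Projected Linear Discriminants by Its Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sample Mahalanobis distance that underlies linear discriminant analysis is biased, but one multiplicative and one additive constant remove its bias for every Gaussian population. In this work, we ask which regularized versions of the distance keep this property. We show that, among all rotation-equivariant rules, the only ones are the scalar multiples of the infinite ensembles of randomly projected linear discriminants. The result holds at any single sample size and dimension, covers singular sample covariances, and assumes neither continuity nor positivity. The existence of an integer projection dimension is part of the conclusion. We also consider each constant separately. A rotation-equivariant penalized likelihood estimate of the precision matrix with bounded degrees of freedom is unbiased up to a scalar only if it is an ensemble. A positive semidefinite rotation-equivariant rule in dimension $p$ whose optimism is free of the population at $p$ sufficiently large sample sizes is a linear combination of ensembles, and $p-1$ sample sizes do not suffice. In particular, although the ensemble is asymptotically a ridge rule, no ridge rule has its exact property when $p\ge3$.

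## I. Introduction

Linear Discriminant Analysis (LDA) measures the separation of two classes by the Mahalanobis distance. Training inflates this distance by an amount that is known exactly. If $\Delta$ is the squared distance between two Gaussian classes in dimension $p$, and $\hat\Delta$ is its value on $n=n_0+n_1\ge p+4$ training points, then

$$\mathbb E\,\hat\Delta=\frac{n-2}{n-p-3}\left[\Delta+p\left(\frac1{n_0}+\frac1{n_1}\right)\right].\tag{1}$$

The two constants in (1) do not involve the population. They underlie classical corrections of the error rate [1] and of the estimated log-odds [2].

When samples are scarce, the inverse of the sample covariance must be replaced by a regularized version. The options include the ridge inverse used in Regularized LDA (RLDA), condition-number constraints [3], and nonlinear shrinkage [4]. The authors of [5] proposed to invert the covariance in a random $d$-dimensional subspace and to average over subspaces. The corresponding classifier, an ensemble of Randomly Projected LDA (RP-LDA) discriminants, was introduced in [6].

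Niyazi, Kammoun, Dahrouj, Alouini, and Al-Naffouri [7] analyzed this ensemble as $n$, $p$, and $d$ grow proportionally. They found that it behaves as RLDA with a parameter set by $d$, and they derived a consistent estimator of its error. Later work treats finite ensembles and voting [8] and more general sketched inverses [9]. These results suggest that the ensemble is only another way of computing a ridge rule.

The formulas of [7] contain two simplifications that suggest a different view. First, the equations that fix the regularization under known and unknown covariance have the same root. Estimating the covariance therefore multiplies the limiting mean separation by $(1-d/n)^{-1}$, whatever the population. Second, every trace in their error estimator equals $d$, so the corrections in that estimator do not depend on the data. Both facts are limits of (1), applied in the projected space and averaged over projections.

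This raises the converse question: *which regularizations of LDA obey an identity of the form (1)?* The main contribution of this paper is to show that, among rotation-equivariant rules, only the ensembles do. Random projections can thus be derived from a requirement that mentions neither projections nor randomness.

The nearest work on bias takes the regularization as given. The authors of [10] show that the scalar inversion bias of Gaussian samples persists approximately for sparse sketches. For the ridge inverse, reference [11] obtains exact unbiasedness by changing to a determinantal sampling scheme and rescaling the parameter by a population quantity. Reference [12] gives an asymptotically unbiased correction, and [13] lowers the order of the bias by resampling. Exact finite-sample properties of projected statistics are used in [5] and [14]. The nearest work on characterization is [15], [16], which studies scalar functions whose Wishart expectation is proportional to their population value. Those functions form continuous families, whereas our problem has finitely many solutions up to scale. To our knowledge, no earlier work characterizes the ensemble, or determines which regularized distances admit an exact constant correction.

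The results of this paper are as follows.

- A complete list of the rotation-equivariant rules that can be debiased by constants, for every $n$ and $p$.
- A proof that the multiplicative constant alone singles out the ensembles among penalized likelihood rules with bounded degrees of freedom.
- A proof that the additive constant alone singles out their linear combinations, with the exact number of sample sizes required.
- A separation of the ensemble from RLDA, even when the ridge parameters are arbitrary functions of the sample eigenvalues.

Section II describes the setting. Section III derives the bias of a general rule and states the main results. Section IV compares the ensemble with RLDA, and Section V concludes. The longer proofs are in the appendices.

Throughout, $I$ is the $p\times p$ identity matrix, $e_1,\dots,e_p$ are its columns, and $\|\cdot\|$ is the Euclidean or spectral norm. The set of positive definite $p\times p$ matrices is $\mathcal P$, and $\preceq$ is the semidefinite order.

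## II. Plug-in Rules and the RP-LDA Ensemble

The classes are distributed as $\mathcal N(\mu_0,\Sigma)$ and $\mathcal N(\mu_1,\Sigma)$, and the training set contains fixed numbers $n_0,n_1\ge1$ of independent points from them. Let

$$N=n-2\ge1,\qquad \eta=\frac1{n_0}+\frac1{n_1},\qquad \delta=\mu_1-\mu_0,\qquad \hat\delta=\hat\mu_1-\hat\mu_0 .$$

The sample means $\hat\mu_0,\hat\mu_1$ and the pooled sample covariance $\hat\Sigma$ are independent. Moreover, $\hat\Sigma$ is distributed as $\frac1N\sum_{i=1}^Nz_iz_i^T$ with independent $z_i\sim\mathcal N(0,\Sigma)$.

Let $\mathcal S$ be the set of positive semidefinite matrices of rank at least $\min(N,p)$. We allow every $\Sigma\in\mathcal S$, and then $\hat\Sigma\in\mathcal S$ almost surely. If $N\ge p$, then $\mathcal S=\mathcal P$. If $N<p$, we admit singular populations because the values of a rule on populations would otherwise be unrelated to its values on samples. For a function $u$ on $\mathcal S$, write

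$$\mathcal Tu(\Sigma)=\mathbb E_\Sigma\,u(\hat\Sigma).$$

We write $\mathcal T_N$ when the sample size varies.

A *rule* is a Borel map $F$ from $\mathcal S$ to the symmetric $p\times p$ matrices such that $\mathcal T\|F\|<\infty$ on $\mathcal S$. It takes the place of matrix inversion, and it may depend on $n_0$, $n_1$, and $p$. It is *spectral* if $F(U\Sigma U^T)=UF(\Sigma)U^T$ for all orthogonal $U$. Its discriminant and its separation under known statistics are

$$W_F(x)=\delta^TF(\Sigma)\Big(x-\frac{\mu_0+\mu_1}2\Big),\qquad \Delta_F=\delta^TF(\Sigma)\delta .$$

We omit the prior term, which plays no role here. Substituting the sample statistics gives $\hat W_F$ and $\hat\Delta_F$. For any matrix-valued $H$, define the *degrees of freedom*

$$\mathrm{df}[H](\Sigma)=\mathrm{tr}\{\Sigma H(\Sigma)\}.$$

The RP-LDA infinite ensemble with projection dimension $d\le p$ is

$$F_d(\Sigma)=\mathbb E_R\,P_R(\Sigma),\qquad P_R(\Sigma)=R^T(R\Sigma R^T)^{-1}R,$$

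where $R\in\mathbb R^{d\times p}$ has i.i.d. standard Gaussian entries. It is spectral because $RU$ has the law of $R$. The case $d=p$ is classical LDA.

## III. Exact Bias Analysis of Plug-in Rules

In this section, we first express the bias of an arbitrary rule in terms of $\mathcal T$ and evaluate it for the ensemble. We then state the converse results.

### A. Debiasable Rules

*1) Definition:* A rule is *debiasable* if there are constants $c>0$ and $b$ such that

$$\mathbb E\,\hat\Delta_F=c\,\Delta_F+b\qquad\text{for all }\mu_0,\mu_1\in\mathbb R^p,\ \Sigma\in\mathcal S.\tag{2}$$

For a nonzero positive semidefinite rule, it is equivalent to ask only that $\mathbb E\hat\Delta_F$ be a nonconstant function of $\Delta_F$. Indeed, rescaling $\delta$ in (4) below forces that function to be affine.

*2) Derivation of the Bias:*

**Lemma 1.** *A rule satisfies (2) if and only if, for a constant $\tau$,*

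$$\mathcal TF=cF\quad\text{and}\quad \mathrm{df}[F]=\tau\quad\text{on }\mathcal S,\tag{3}$$

*and then $b=c\eta\tau$. If $n_0\ne n_1$, it is also equivalent to ask that $\mathbb E\hat W_F(x)=cW_F(x)+b'$ for a constant $b'$, all $x$, and all populations.*

**Proof:** Independence of the sample means and $\hat\Sigma$ gives

$$\mathbb E\,\hat\Delta_F=\delta^T\mathcal TF(\Sigma)\,\delta+\eta\,\mathrm{df}[\mathcal TF](\Sigma),\tag{4}$$

$$\mathbb E\,\hat W_F(x)=W_{\mathcal TF}(x)+\frac12\Big(\frac1{n_0}-\frac1{n_1}\Big)\mathrm{df}[\mathcal TF](\Sigma).\tag{5}$$

Set $\delta=0$ to identify the constant terms, and then compare the quadratic or bilinear forms. ∎

The next lemma is the averaged form of (1). Its trace identity appears in [5] for complex data.

**Lemma 2.** *If $1\le d\le\min(p,n-4)$, then $F_d$ is a rule and satisfies (3) with $\tau=d$ and*

$$c=c_d:=\frac{N}{N-d-1}.$$

**Proof:** On $\mathcal P$ we have $0\preceq P_R\preceq\Sigma^{-1}$. A singular $\Sigma\in\mathcal S$ has rank $q\ge d+2$. Let $\lambda$ be its smallest positive eigenvalue, and split $R=[R_1\ R_0]$ along its range and kernel. Then

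$$\mathrm{tr}\,P_R\le\lambda^{-1}\big(d+\mathrm{tr}\{(R_1R_1^T)^{-1}R_0R_0^T\}\big).$$

A $d\times d$ Wishart matrix with $q\ge d+2$ degrees of freedom and nonsingular scale $\Gamma$ has inverse with mean $\Gamma^{-1}/(q-d-1)$ [17]. Hence $F_d$ is finite on $\mathcal S$. The same formula, applied to $NR\hat\Sigma R^T$ given $R$, yields $\mathcal TP_R(\Sigma)=c_dP_R(\Sigma)$ for almost every $R$. Also, $\mathrm{tr}\{\Sigma P_R\}=d$. Averaging over $R$ by Tonelli's theorem completes the proof. ∎

### B. Main Results

*1) Characterization of the Ensemble:* Our main result is that Lemma 2 lists all the spectral solutions.

**Theorem 1** *(Debiasable spectral rules).* *Fix $p$, $n_0$, and $n_1$. A nonzero spectral rule $F$ is debiasable if and only if*

$$F=aF_d\quad\text{on }\mathcal S$$

*for a real $a\neq0$ and an integer $1\le d\le\min(p,n-4)$. In that case,*

$$\mathbb E\,\hat\Delta_F=\frac{n-2}{n-d-3}\left[\Delta_F+a\,d\left(\frac1{n_0}+\frac1{n_1}\right)\right].$$

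**Proof:** See Appendix A-B.

A spectral rule consists of $p$ functions of the eigenvalues, and the second condition in (3) is a single relation among them. The proof shows that the first condition propagates this relation into a hierarchy of differential relations, and that the first $p$ of these determine the rule.

Equivariance is needed for uniqueness. When $N\geq p$, the proof of Lemma 2 works for any law of full-rank projections chosen independently of the data. This includes finite ensembles and diagonal LDA. The integer $d$, however, appears without equivariance.

**Corollary 1.** *Let $N\ge p$, and let $F$ be any nonzero positive semidefinite debiasable rule. Then $c=c_d$ for an integer $1\le d\le\min(p,n-4)$, and the average of $U^TF(U\Sigma U^T)U$ over Haar orthogonal $U$ is $(\tau/d)F_d(\Sigma)$.*

**Proof:** Positivity and (3) give $\tau>0$ and $F\preceq\tau\Sigma^{-1}$. The average is therefore finite. It is spectral and satisfies (3) by Tonelli's theorem, so Theorem 1 applies. ∎

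*2) The Multiplicative Constant Alone:* We now drop the second condition in (3). Call a rule *penalized* if there is a function $\rho$ with values in $\mathbb R\cup\{+\infty\}$ such that, for every $S\in\mathcal S$, the matrix $F(S)$ attains the finite minimum

$$\Psi(S)=\min_{\Omega\succeq0}\big[\mathrm{tr}\{S\Omega\}+\rho(\Omega)\big].\tag{6}$$

Taking $\rho$ to be $-\ln\det\Omega$ plus a penalty or a constraint gives the penalized Gaussian likelihood estimates of the precision matrix. The ridge inverse and the estimate of [3] are examples, and both have at most $p$ degrees of freedom. No convexity or smoothness of $\rho$ is assumed.

**Theorem 2** *(Scalar inversion bias).* *Let $F$ be a nonzero penalized spectral rule with $\sup_{\mathcal P}\mathrm{df}[F]<\infty$. If $\mathcal TF=cF$ on $\mathcal S$ for some $c>0$, then $F=aF_d$ with $a>0$ and $1\le d\le\min(p,n-4)$. Conversely, each such $aF_d$ has all of these properties.*

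**Proof:** See Appendix B.

The bound on the degrees of freedom excludes rules that do not invert at all, such as the nearest-centroid rule $F=I$.

*3) The Additive Constant Alone:* Let $m_0$ and $m_1$ be the class-conditional means of the trained discriminant on new data, as in [7]. Their difference is $\hat\delta^TF(\hat\Sigma)\delta$, whereas the same difference on the training set is $\hat\Delta_F$. By (4), the *optimism* of the rule is

$$\mathbb E\big[\hat\Delta_F-(m_1-m_0)\big]=\eta\,\mathrm{df}[\mathcal TF](\Sigma).$$

For the ensemble it equals $\eta\,d\,c_d$. This is the exact counterpart of the correction $\eta d/(1-d/n)$ implied by [7, Theorem 6]. We say that the optimism is *constant* if it does not depend on $\Sigma$.

**Theorem 3** *(Constant optimism).* *Let $p\ge2$, and consider sample sizes $n\ge p+4$.*

*(i) If a positive semidefinite spectral rule $F$ has constant optimism at $p$ distinct sample sizes, then $F=\sum_{d=1}^pa_dF_d$ almost everywhere on $\mathcal P$ for some real $a_d$. Its optimism is then constant at all these sample sizes $n\ge p+4$.*

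*(ii) For any $p-1$ sample sizes, some smooth positive definite spectral rule has constant optimism at each of them and is not of this form.*

**Proof:** See Appendix C.

## IV. Comparison with RLDA

The ridge inverse tuned to have $d$ degrees of freedom is the asymptotic equivalent of $F_d$ [7]. One might therefore hope that a finer choice of its parameters satisfies (2) exactly. The next result rules this out.

**Corollary 2.** *Let $p\ge3$, and let $F(\Sigma)=(\alpha(\Sigma)\Sigma+\gamma(\Sigma)I)^{-1}$ be a rule in which $\alpha\ge0$ and $\gamma>0$ are arbitrary Borel functions of the eigenvalues. Then $F$ is not debiasable.*

**Proof:** See Appendix D.

The restriction on $p$ is necessary. For $p=2$, integration over the circle gives $F_1(\Sigma)=(\Sigma+\sqrt{\det\Sigma}\,I)^{-1}$.

The distinction matters when discriminants trained on many small datasets are averaged, since averaging reduces variance but leaves bias. By (5) and Lemma 2,

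$$\frac{n-d-3}{n-2}\,\hat W_{F_d}(x)-\frac d2\Big(\frac1{n_0}-\frac1{n_1}\Big)$$

has mean exactly $W_{F_d}(x)$ whenever $n\ge d+4$, however large $p$ is. Its average over independent datasets of bounded, possibly unequal, sizes therefore converges to the discriminant under known statistics. With unbalanced classes, Lemma 1 and Theorem 1 show that no other spectral rule admits such a correction.

## V. Conclusion

We have shown that the RP-LDA infinite ensembles are, up to scale, the only rotation-equivariant extensions of LDA whose bias can be removed by constants. Scalar inversion bias alone identifies them among penalized spectral rules with bounded degrees of freedom. Constant optimism at $p$ sample sizes identifies their linear combinations.

These results concern exact first moments under Gaussian sampling. They do not claim that the ensemble has a lower error than tuned RLDA. Without equivariance, Corollary 1 determines the multiplicative constant and the rotation average of a debiasable rule, and we leave the full classification open.

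## Appendix A: Derivation of the Characterization

### A. Preliminaries

Fix a subspace $V$ of dimension at least $\min(N,p)$. As $\Sigma$ varies over the covariances with range $V$, the laws of $(z_1,\dots,z_N)$ form an exponential family on $V^N$. Its sufficient statistic is $\hat\Sigma$, and its natural parameter $-\frac N2\Sigma^+$ ranges over an open set. Let $\mathcal T|u|<\infty$ on $\mathcal S$. We use two standard facts [18, Theorems 2.7.1 and 4.3.1].

- **Analyticity.** The function $\mathcal Tu$ is real analytic on the covariances with range $V$, and it may be differentiated under the integral sign.
- **Completeness.** If $\mathcal Tu=0$ on $\mathcal P$, then $u(\hat\Sigma)=0$ almost surely for every $\Sigma\in\mathcal P$.

For $A\in\mathbb R^{p\times p}$, define

$$D_Ah(\Sigma)=\frac{d}{ds}h\big(e^{sA}\Sigma e^{sA^T}\big)\Big|_{s=0},\qquad D_{aj}=D_{e_ae_j^T}.$$

For a matrix-valued $H$, not necessarily symmetric, define

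$$(\mathcal KH)_{ak}=\sum_jD_{aj}H_{jk}.$$

Since a rule need not be differentiable, we smooth it over the group $GL_p$ by the usual device of Gårding. Call a Borel function $u$ *tame* if $|u|$ and $\mathcal T|u|$ are bounded on $\{g\Sigma g^T:g\in C\}$ for every $\Sigma\in\mathcal S$ and every compact $C\subset GL_p$. Let $\mathcal M$ be the linear span of the functions

$$(\psi*u)(\Sigma)=\int\psi(g)\,u(g\Sigma g^T)\,dg,$$

where $u$ is tame, $\psi\in C_c^\infty(GL_p)$, and $dg$ is the two-sided Haar measure.

The following lemma is a version of the Stein–Haff identity [19].

**Lemma 3.** *If $H$ has entries in $\mathcal M$, then so does $\mathcal KH$, and $\mathcal T\mathcal KH=\mathcal K\mathcal TH$. Moreover, on $\mathcal S$,*

$$\mathcal T\,\mathrm{df}[H]=\mathrm{df}\big[(1+\mathcal K/N)\,\mathcal TH\big].\tag{7}$$

*If $N\ge p$, both identities also hold for smooth compactly supported $H$ on $\mathcal P$.*

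**Proof:** The matrix $g\hat\Sigma g^T$ is a sample covariance for $g\Sigma g^T$. Fubini's theorem therefore gives $\mathcal T|\psi*u|<\infty$ and $\mathcal T(\psi*u)=\psi*\mathcal Tu$. Invariance of $dg$ gives

$$D_A(\psi*u)=\psi_A*u,\qquad \psi_A(g)=\frac d{ds}\psi(ge^{-sA})\Big|_{s=0},$$

and the same holds with $\mathcal Tu$ in place of $u$. Thus $D_A$ is linear in $A$, preserves $\mathcal M$, and commutes with $\mathcal T$ on $\mathcal M$. For smooth compactly supported functions, the commutation follows from dominated convergence.

Now fix $\Sigma$ with range $V$, and take $A=\Sigma e_ie_j^T$. The curve $e^{sA}\Sigma e^{sA^T}$ keeps the range $V$, and its velocity at zero is $\Sigma(e_ie_j^T+e_je_i^T)\Sigma$. The derivative of the log-likelihood along it is $N(\hat\Sigma_{ij}-\Sigma_{ij})$. Hence, for each entry $h$ of $H$,

$$\mathbb E_\Sigma\big[\hat\Sigma_{ij}h(\hat\Sigma)\big]=\Sigma_{ij}\,\mathcal Th(\Sigma)+\frac1N\sum_a\Sigma_{ia}\,D_{aj}\mathcal Th(\Sigma).$$

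Taking $h=H_{ji}$ and summing over $i,j$ gives (7). ∎

For $H$ with tame entries and $\varphi\in C_c^\infty(GL_p)$ with $\int\varphi=1$, put

$$H^\varphi(\Sigma)=\int\varphi(g)\,g^TH(g\Sigma g^T)\,g\,dg .$$

Its entries lie in $\mathcal M$, and

$$\mathcal T(H^\varphi)=(\mathcal TH)^\varphi,\qquad \mathrm{df}[H^\varphi]=\varphi*\mathrm{df}[H].\tag{8}$$

If $H$ is smooth on $\mathcal P$ and $\varphi\ge0$ concentrates at the identity, then $H^\varphi\to H$ on $\mathcal P$ together with all derivatives.

**Lemma 4.** *For $1\le d\le p$, the map $F_d$ is real analytic on $\mathcal P$ and satisfies $\mathcal KF_d=-(d+1)F_d$ there.*

**Proof:** Analyticity follows from Lemma 2 with $N=p+2$. The derivative of $P=P_R$ in a direction $Y$ is $-PYP$. Therefore

$$(\mathcal KP)_{ak}=-\sum_j\big[P(e_ae_j^T\Sigma+\Sigma e_je_a^T)P\big]_{jk}=-(P\Sigma P)_{ak}-\mathrm{tr}\{P\Sigma\}P_{ak}=-(d+1)P_{ak}.$$

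Since $P_R$ depends only on the row space of $R$, the average over $R$ is taken over a compact set and commutes with $\mathcal K$. ∎

The next lemma is the key step. Its proof uses the classical Fischer inner product on polynomials.

**Lemma 5.** *Let $H$ be spectral and real analytic on $\mathcal P$. If $\mathrm{df}[\mathcal K^kH]$ is constant on $\mathcal P$ for each $k=0,\dots,p-1$, then $H$ is a linear combination of $F_1,\dots,F_p$.*

**Proof:** By Lemma 4, $\mathrm{df}[\mathcal K^kF_d]=d(-d-1)^k$. These numbers form an invertible $p\times p$ matrix, by the Vandermonde determinant. After subtracting a combination of the $F_d$, we may therefore assume that all $p$ constants are zero. We show that $H=0$.

Suppose not. Write $\Sigma=I+X$, and let $Q(X)$ be the lowest nonzero homogeneous term in the Taylor series of $H$. Let $m$ be its degree. Let $\partial=(\partial_{ab})$ be the gradient on symmetric matrices for the trace inner product, so that $\partial_{ab}=\partial_{ba}$ and $dh=\sum_{a,b}\partial_{ab}h\,dX_{ab}$. Then $D_{aj}=2\sum_b\Sigma_{jb}\partial_{ab}$, and

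$$\mathcal KH=2\,\partial H+\mathcal K'H,\qquad(\mathcal K'H)_{ak}=2\sum_{j,b}X_{jb}\,\partial_{ab}H_{jk}.\tag{9}$$

Here $\partial H$ is the matrix product, $(\partial H)_{ak}=\sum_j\partial_{aj}H_{jk}$. The first operator in (9) lowers degrees by one, and the second preserves them. For $k\le m$, the term of degree $m-k$ in $\mathrm{df}[\mathcal K^kH]$ is thus $2^k\,\mathrm{tr}\{\partial^kQ\}$. For $k>m$, we have $\partial^kQ=0$. Consequently,

$$\mathrm{tr}\{\partial^kQ\}=0,\qquad k=0,\dots,p-1.\tag{10}$$

The polynomial map $Q$ is also spectral. Conjugation by sign changes shows that it is diagonal at $X=\mathrm{diag}(x_1,\dots,x_p)$. Conjugation by permutations shows that its first entry is symmetric in $x_2,\dots,x_p$ and determines the other entries. That entry is therefore a polynomial in $x_1$ and the power sums $\mathrm{tr}X^l$. By equivariance and the Cayley–Hamilton theorem,

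$$Q(X)=\sum_{k=0}^{p-1}q_k(X)X^k$$

for scalar polynomials $q_k$. Substitute the commuting operators $\partial_{ab}$ for the entries of $X$ and use (10). This gives

$$\sum_{a,b}Q_{ab}(\partial)\,Q_{ab}=\sum_{k=0}^{p-1}q_k(\partial)\,\mathrm{tr}\{\partial^kQ\}=0 .$$

If $f=\sum_\nu f_\nu\xi^\nu$ is a homogeneous polynomial in orthonormal coordinates $\xi$, then $f(\partial)f=\sum_\nu\nu!\,f_\nu^2$. Every $Q_{ab}$ therefore vanishes, which is a contradiction. ∎

### B. Proof of Theorem 1

Sufficiency follows from Lemmas 1 and 2. Conversely, let $F$ be a nonzero spectral rule satisfying (3).

*1) Regularity:* Both $w=\|F\|$ and $\mathcal Tw$ are rotation invariant. If $\Sigma$ has rank $q$ and its positive eigenvalues lie in $[l,L]$, comparison of Gaussian densities gives

$$c\,w(\Sigma)\le\mathcal Tw(\Sigma)\le(L/l)^{Nq/2}\,\mathcal Tw\big(\mathrm{diag}(LI_q,0)\big)<\infty .$$

Hence the entries of $F$ are tame. In addition, $F=c^{-1}\mathcal TF$ is analytic on $\mathcal P$.

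*2) The hierarchy:* Let $H_k=\mathcal K^kF^\varphi$. By Lemma 3 and (8), we have $\mathcal TH_k=cH_k$ and $\mathrm{df}[H_0]=\tau$. Identity (7) becomes

$$\mathcal T\,\mathrm{df}[H_k]=c\,\mathrm{df}[H_k]+\frac cN\,\mathrm{df}[H_{k+1}].$$

Put $\kappa=N(1-1/c)$. Since $\mathcal T$ fixes constants, induction gives $\mathrm{df}[H_k]=\tau(-\kappa)^k$ on $\mathcal S$. Letting $\varphi$ concentrate at the identity, we obtain

$$\mathrm{df}[\mathcal K^kF]=\tau(-\kappa)^k\quad\text{on }\mathcal P,\qquad k\ge0 .\tag{11}$$

*3) Nonsingular covariances:* Lemma 5 gives $F=\sum_da_dF_d$ on $\mathcal P$. Substituting in (11) yields

$$\sum_{d=1}^pa_d\,d\,(d+1)^k=\tau\kappa^k,\qquad k\ge0 .$$

Geometric sequences with distinct ratios are linearly independent. Thus either $F=0$ on $\mathcal P$, or $\kappa=d+1$ and $F=a_dF_d$ on $\mathcal P$ for a single $d$. In the second case, $\kappa<N$ gives $d\le N-2=n-4$, and $c=c_d$.

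*4) Singular covariances:* Let $H=F$ in the first case and $H=F-a_dF_d$ in the second. Then $\mathcal TH=cH$ on $\mathcal S$, and $H=0$ on $\mathcal P$. We claim that $H=0$ on $\mathcal S$. This needs proof only if $N<p$.

By completeness, $\|H(\hat\Sigma)\|=0$ almost surely when $\Sigma=I$. This norm depends only on the $N$ positive eigenvalues of $\hat\Sigma$. For any $\Sigma\in\mathcal S$ with range $V$, the sample has the same null sets as a standard Gaussian sample in $V$. For the latter sample, these eigenvalues are those of a nonsingular $N\times N$ Wishart matrix, and their law is equivalent to Lebesgue measure on ordered positive $N$-tuples [17]. Hence $H(\hat\Sigma)=0$ almost surely for every $\Sigma\in\mathcal S$, and $H=c^{-1}\mathcal TH=0$.

Since $F$ is nonzero, the second case holds with $a_d\ne0$. ∎

## Appendix B: Proof of Theorem 2

We show that $\mathrm{df}[F]$ is constant on $\mathcal S$, after which Theorem 1 applies. The first step is in the spirit of the Choquet–Deny theorem.

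### A. Homogeneity

Let $\mathcal C$ be the cone of finite nonnegative Borel functions $h$ on $\mathcal S$ with $\mathcal Th=ch$, and put $\beta=Np/2$. For $s\ge1$, the sample density under $\Sigma$ is at most $s^\beta$ times the density under $s\Sigma$. Thus $h(\Sigma)\le s^\beta h(s\Sigma)$ for $h\in\mathcal C$. Since $\mathcal T$ commutes with scaling, the map $h\mapsto s^\beta h(s\,\cdot)-h$ sends $\mathcal C$ into itself.

Fix $\Sigma\in\mathcal P$. Iterating this map shows that the analytic function $y(x)=e^{\beta x}h(e^x\Sigma)$ has nonnegative forward differences of all orders. All its derivatives are therefore nonnegative on $\mathbb R$. By Bernstein's theorem [20], on each half-line $x<x_0$ such a function equals $\int_0^\infty e^{tx}\,d\nu(t)$ for a positive measure $\nu$. It follows that $e^xh(e^x\Sigma)=e^{(1-\beta)x}y(x)$ is convex on $\mathbb R$.

Now take $h=v^TFv$ for a unit vector $v$. This convex function is then bounded above by $\sup_{\mathcal P}\mathrm{df}[F]/\lambda_{\min}(\Sigma)$, so it is constant. Hence

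$$sF(s\Sigma)=F(\Sigma),\qquad s>0,\ \Sigma\in\mathcal P.\tag{12}$$

### B. Constant Degrees of Freedom

By (6), for all $S,S'\in\mathcal S$,

$$\Psi(S')\le\Psi(S)+\mathrm{tr}\{(S'-S)F(S)\}.\tag{13}$$

Since $F=c^{-1}\mathcal TF$ is continuous on $\mathcal P$, using (13) in both directions shows that $\Psi$ has gradient $F$ there. By (12), the difference $\Psi(s\Sigma)-\Psi(\Sigma)$ does not depend on $\Sigma\in\mathcal P$. Differentiating at $s=1$ shows that $\mathrm{df}[F]$ equals a constant $\tau$ on $\mathcal P$. Thus $\Psi(s\Sigma)=\Psi(\Sigma)+\tau\ln s$ on $\mathcal P$.

This identity extends to singular $S\in\mathcal S$, because

$$\Psi(S)\le\Psi(S+\epsilon I)\le\Psi(S)+\epsilon\,\mathrm{tr}F(S).$$

Taking $S'=sS$ in (13) gives $\tau\ln s\le(s-1)\,\mathrm{df}[F](S)$ for all $s>0$. Letting $s\to1$ from both sides gives $\mathrm{df}[F](S)=\tau$. Theorem 1 now yields $F=aF_d$, and $a>0$ because $F\succeq0$.

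### C. The Converse

Let $\Psi_d(S)=\mathbb E_R\ln\det(RSR^T)$. This is finite on $\mathcal S$ and has gradient $F_d$ on $\mathcal P$, as noted in [5]. Concavity of $\ln\det$ gives (13) for the pair $(\Psi_d,F_d)$. Define

$$\rho(\Omega)=\sup_{S'\in\mathcal S}\big[a\Psi_d(S')-\mathrm{tr}\{S'\Omega\}\big].$$

Then $\mathrm{tr}\{S\Omega\}+\rho(\Omega)\ge a\Psi_d(S)$, and (13) gives equality at $\Omega=aF_d(S)$. Hence $aF_d$ is penalized. Lemma 2 supplies the other properties. ∎

## Appendix C: Proof of Theorem 3

Here $\mathcal S=\mathcal P$, and all the values $N_i=n^{(i)}-2$ are at least $p+2$.

### A. Sufficiency of $p$ Sample Sizes

The operators $\mathcal T_N$ commute on nonnegative functions. Indeed, if $Y$ and $Y'$ are independent sample covariances for $I$ with $N$ and $N'$ degrees of freedom, then

$$\mathcal T_N\mathcal T_{N'}u(\Sigma)=\mathbb E\,u\big(\Sigma^{1/2}Y^{1/2}Y'Y^{1/2}\Sigma^{1/2}\big).$$

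The matrix $Y^{1/2}Y'Y^{1/2}$ has a rotation-invariant law and the eigenvalues of $YY'$. Exchanging $Y$ and $Y'$ therefore preserves its law.

Suppose that $\mathrm{df}[\mathcal T_{N_i}F]=\tau_i$ for $i=1,\dots,p$. Then $0\preceq\mathcal T_{N_i}F\preceq\tau_i\Sigma^{-1}$. By Lemma 2 with $d=p$, all further images under the $\mathcal T_{N_l}$ are bounded by multiples of $\Sigma^{-1}$, so they have tame entries. In particular, $J=\mathcal T_{N_1}\cdots\mathcal T_{N_p}F$ is finite, spectral, analytic, and independent of the order of the factors.

Start from $(\mathcal T_{N_i}F)^\varphi$, and apply (7) once for each $N_l$ with $l\ne i$. Letting $\varphi$ concentrate at the identity gives

$$\mathrm{df}\Big[\prod_{l\ne i}(1+\mathcal K/N_l)\,J\Big]=\tau_i,\qquad i=1,\dots,p.$$

The polynomials $\prod_{l\ne i}(1+z/N_l)$ form a Lagrange basis, up to scale, for the polynomials of degree less than $p$. Hence $\mathrm{df}[\mathcal K^kJ]$ is constant for $k<p$. By Lemma 5, $J$ is a combination of the $F_d$.

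Each $F_d$ is an eigenfunction of each $\mathcal T_{N_i}$ with a nonzero eigenvalue. We may therefore choose $a_d$ so that

$$\mathcal T_{N_1}\cdots\mathcal T_{N_p}\Big(F-\sum_da_dF_d\Big)=0.$$

Applying completeness $p$ times, and using continuity of the intermediate images, gives $F=\sum_da_dF_d$ almost everywhere. The last assertion of (i) follows from Lemma 2.

### B. Insufficiency of $p-1$ Sample Sizes

On matrices with eigenvalues $\lambda_1>\dots>\lambda_p>0$, a spectral map is specified by an arbitrary vector $h=(h_1,\dots,h_p)$ of eigenvalue functions. The operator $\mathcal K$ is a contraction of tensor indices, so it preserves equivariance. Evaluating it at a diagonal matrix gives

$$(\mathcal Kh)_i=2\lambda_i\frac{\partial h_i}{\partial\lambda_i}+\sum_{j\ne i}\lambda_j\frac{h_i-h_j}{\lambda_i-\lambda_j},\qquad \mathrm{df}[h]=\sum_i\lambda_ih_i .\tag{14}$$

We use the dimension count familiar from the Ore condition. Let $\mathcal D_m$ be the scalar differential operators in $\lambda$ of order at most $m$ with rational coefficients. Under composition on the right with rational functions, this is a vector space of dimension $\binom{m+p}p$ over $\mathbb R(\lambda)$. The map

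$$\mathcal D_m^{\,p}\to\mathcal D_{m+p-2}^{\,p-1},\qquad L\mapsto\big(\mathrm{df}\circ\mathcal K^k\circ L\big)_{k=0}^{p-2},$$

is linear for this structure. For large $m$, its domain has the larger dimension, so its kernel contains some $L\ne0$.

Let $L'=\prod_{l=1}^{p-1}(1+\mathcal K/N_l)\circ L$. By (14), each factor raises the order of an entry of highest order by exactly one. Hence $L'\ne0$. Choose a smooth scalar function $\phi$, supported in a small ball of ordered positive eigenvalues away from all poles, such that $H=L'\phi\neq0$. Regard $H$ as a smooth compactly supported spectral map on $\mathcal P$. Lemma 3 gives, for each $i\le p-1$,

$$\mathrm{df}[\mathcal T_{N_i}H]=\mathcal T_{N_i}\,\mathrm{df}\Big[\prod_{l\ne i}(1+\mathcal K/N_l)\,L\phi\Big]=0,$$

because the product has degree $p-2$ in $\mathcal K$.

For small $\epsilon\ne0$, the rule $\Sigma^{-1}+\epsilon H$ is thus positive definite and has constant optimism at the given sample sizes. It is continuous but not analytic, so it cannot agree almost everywhere with a combination of the $F_d$. ∎

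## Appendix D: Proof of Corollary 2

If $F$ were debiasable, Theorem 1 would give $F=aF_d$. The case $d=p$ is excluded by $\gamma>0$. It therefore suffices to show that, for $d<p$, the matrix $F_d(\Sigma)^{-1}$ does not always lie in the span of $I$ and $\Sigma$.

Put $t_k=\mathrm{tr}X^k$. Since $F_d$ is the gradient of the rotation-invariant function $\Psi_d$, its expansion has the form

$$F_d(I+X)=a_0I-(a_1X+b_1t_1I)+\big(a_2X^2+b_2(t_2I+2t_1X)+b_3t_1^2I\big)+O(\|X\|^3),$$

with $a_0=d/p$. The coefficients of $t_1$ and $t_2$ in $\mathrm{df}[F_d]=d$ give

$$a_1+pb_1=a_0,\qquad a_2+pb_2=a_1 .$$

In the notation of (9), we have $2\partial X=(p+1)I$ and $2\partial(t_1I)=2I$. Modulo multiples of $t_1I$,

$$2\partial(X^2)\equiv(p+2)X,\qquad 2\partial(t_2I+2t_1X)\equiv8X,\qquad 2\partial(t_1^2I)\equiv0,$$

$$\mathcal K'X\equiv X,\qquad \mathcal K'(t_1I)\equiv2X .$$

The constant term and the coefficient of $X$ in Lemma 4 thus give

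$$(p+1)a_1+2b_1=(d+1)a_0,\qquad(p+2)a_2+8b_2-2b_1=(d+2)a_1 .$$

Solving these four equations, we find

$$\theta:=\frac{a_1}{a_0}=\frac{pd+p-2}{(p+2)(p-1)}\in(0,1),\qquad\frac{a_2}{a_0}-\theta^2=\frac{(1-\theta)\big((p-6)\theta+2\big)}{(p+4)(p-2)} .$$

The last quantity is positive for $p\ge4$. It is also nonzero for $p=3$, where $\theta\in\{2/5,7/10\}$.

Take a traceless $X$ with at least three distinct eigenvalues, so that $I$, $X$, and $X^2$ are linearly independent. The coefficient of $s^2$ in $F_d(I+sX)^{-1}$ is $a_0^{-1}(\theta^2-a_2/a_0)X^2$ plus a multiple of $I$. It lies outside the span of $I$ and $X$, which proves the claim. ∎
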